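# Graph neural networks extrapolate exactly only by dynamic programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The principle of algorithmic alignment says that a neural network generalizes to large instances when its architecture mirrors an algorithm for the task. Existing guarantees, starting with that of Nerem, Chen, Dasgupta and Wang for shortest paths, show that alignment can be sufficient. We prove that for optimal-path problems it is necessary. Our networks have any depth and width, arbitrary continuous message and update functions, and any mixture of sum, mean, attention, min and max aggregation. If such a network computes shortest paths exactly on trees of size polynomial in its own, then each Bellman–Ford relaxation is carried out by one of its min or max channels, on an open set of inputs and up to a monotone change of scale. For a general path cost, the network needs one such channel per independent subproblem, however many other channels it has. Without min or max, it cannot approximate distances within any constant factor. We then classify the smooth path costs, and the piecewise linear ones with an additive start value. Either finitely many Bellman–Ford recursions solve the problem, or every network has error at least inverse polynomial in its size. Finally, when messages depend only on the sender and the edge, the dynamic program can be read out of the network. For min aggregation, error $\epsilon$ on small trees gives a program with error $(2K+1)\epsilon$ for $K$-edge walks on all graphs, with no regularization.

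## 1 Introduction

A graph neural network (GNN) can be applied to graphs of any size, but it is trained on small ones. Statistical learning theory says little about its behavior on larger graphs, since these lie outside the training distribution. The main design principle for closing this gap is *algorithmic alignment*: choose an architecture whose operations match those of an algorithm for the task [1, 2, 3].

The standard example is the Bellman–Ford (BF) relaxation
$$d_v^{(k)}=\min_{u\in\mathcal N(v)}\big(d_u^{(k-1)}+w_{uv}\big),$$
which has the form of a message-passing layer with min aggregation. Nerem et al. [4] turned this resemblance into a theorem. Suppose a min-aggregation network comes within $\epsilon$ of the optimum of a sparsity-regularized loss on a few small graphs. Then it performs $K$ steps of BF on every graph, with relative error $O(\epsilon)$. They ask what precisely alignment contributes, and which other tasks and architectures admit such a guarantee.

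Both questions call for a converse. A deep network with attention, negative weights and nonlinear updates might reach the right answers by a route unlike BF. It might also solve path problems that have no small dynamic program. We show that neither happens.

> A GNN that solves an optimal-path problem exactly on graphs of all sizes must perform dynamic programming in its min or max channels. No amount of depth, summation or attention can replace one of the required channels.

**Contribution.** We prove three theorems.

1. *Which architectures.* An exact network has a separate min or max channel performing a relaxation for each independent subproblem (Theorem 2.6). This holds for every continuous path cost that increases with the start value.
2. *Which tasks.* Among smooth costs, and piecewise linear costs with an additive start value, exact networks exist only for problems solved by finitely many BF-type recursions run in parallel. All other problems have an explicit error floor (Theorem 2.9).
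3. *What small graphs certify.* If messages depend only on the sender and the edge, then the min channels of a network that is accurate on simple trees form a dynamic program that is accurate on all graphs (Theorem 2.10). No regularizer or sign constraint is needed.

### 1.1 Related work

**Guarantees from alignment.** Wittig et al. [5] replace the penalty of [4] by a differentiable one. They also give covering conditions for approximate extrapolation, and tasks that standard message passing cannot learn. Fetrat Qharabagh et al. [6] learn graph algorithms exactly with sum aggregation, under bounded degree and finite precision. Our results concern real weights and unbounded degree.

**Algorithms inside networks.** He et al. [7] locate circuits in trained networks empirically. The closest theorem is due to Numeroso [8]. He shows that a min-aggregation network with linear messages and non-negative weights contains an exact dynamic program once it is accurate on finitely many instances. He leaves open whether the sign constraint is needed. We allow arbitrary signs, nonlinearities and further aggregators, and we do not assume that the task is a dynamic program. His theorem is stronger in other respects: it uses a finite test set, rounds an approximate network to an exact program, and covers branching recursions.

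**Limits of aggregation.** Wagstaff et al. [9] show that one round of continuous sum pooling needs dimension $n$ to compute the maximum of $n$ numbers. Corso et al. [10] give a related bound using the Borsuk–Ulam theorem. Rosenbluth et al. [11] separate sum from max for ReLU networks with unbounded features. Our lower bound handles many adaptive rounds of arbitrary continuous functions, with sum and min channels present together. Our tasks are determined by a node's computation tree, so the obstruction is not of Weisfeiler–Leman type.

**Tools.** We use the observation of Qi et al. [12] that max pooling depends on few elements. Lemma A.2 is a case of a theorem of Banakh, Jabłońska and Jabłoński [13]. The bottleneck argument in Appendix D is in the tradition of Abelson [14] and Loukas [15]. Its smooth case uses Leontief's separability condition [16] and the single-crossing construction from mechanism design. The view of dynamic programming as monotone recursion is due to Karp and Held [17].

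## 2 Converse Guarantees

### 2.1 Model

Each node $v$ has an input $x_v\in\mathbb R$, and each edge has a feature $a_{uv}\in A$. The set $A$ is a finite union of compact boxes in $\mathbb R^d$. Boxes may be degenerate, so discrete labels are allowed. Graphs are undirected unless stated otherwise.

**Definition 2.1.** A *cost* is a continuous map $c:\mathbb R\times A^K\to\mathbb R$ that is an increasing bijection in its first argument. Its *path problem* is to compute
$$\mathrm{OPT}_v=\min\ c(x_{v_0},a_{v_0v_1},\dots,a_{v_{K-1}v_K}),$$
where the minimum is over all walks $v_0,\dots,v_K=v$.

The cost $x+w_1+\dots+w_K$, on graphs with loops of weight zero, gives the $K$-step BF operator studied in [4].

**Definition 2.2.** An $L$-layer *network* starts from $h_v^{(0)}=x_v$, computes
$$h_v^{(\ell)}=f^{(\ell)}\Big(h_v^{(\ell-1)},\ \sum_{u\in\mathcal N(v)}\psi^{(\ell)}\big(h_v^{(\ell-1)},h_u^{(\ell-1)},a_{uv}\big),\ \min_{u\in\mathcal N(v)}\phi^{(\ell)}\big(h_v^{(\ell-1)},h_u^{(\ell-1)},a_{uv}\big)\Big),$$
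and outputs $h_v^{(L)}\in\mathbb R$. All maps are continuous, and the minimum is coordinatewise. The $p_\ell$ coordinates of $\psi^{(\ell)}$ are *sum channels*, and the $q_\ell$ coordinates of $\phi^{(\ell)}$ are *min channels*. We write $P=\sum_\ell p_\ell$ and $Q=\sum_\ell q_\ell$. The network is *exact* on a graph if it outputs $\mathrm{OPT}_v$ wherever this is defined.

A max channel is a min channel with its sign reversed. The map $f^{(\ell)}$ need only be defined on arguments that aggregation can produce, so it may divide by a positive normalizer. Thus mean, variance, log-sum-exp and multi-head softmax attention over neighbors all count as sum channels.

We call $c$ a *Bellman cost* if
$$c(x,a_1,\dots,a_K)=\min_{j\le J}\ g^j_K\big(\cdots g^j_2(g^j_1(x,a_1),a_2)\cdots,a_K\big)\tag{1}$$
for finitely many continuous maps $g^j_k$ that are nondecreasing in the first argument. The recursions
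$$V^{j,0}_v=x_v,\qquad V^{j,k}_v=\min_{u\in\mathcal N(v)}g^j_k(V^{j,k-1}_u,a_{uv})\tag{2}$$
then give $\mathrm{OPT}_v=\min_jV_v^{j,K}$. They form a $K$-layer network with min channels only.

### 2.2 Toy Example

Consider one BF step. A node receives pairs $(x_u,w_u)$ and must output the least value of $t_u=x_u+w_u$. For small $\delta>0$, the signed network
$$2\min_u\big(x_u+(1+\delta)w_u\big)-\min_u\big(x_u+(1+2\delta)w_u\big)$$
is correct whenever both channels select the same optimal neighbor. But neither channel orders neighbors by cost. The neighbor $(1+\delta/2,\,0)$ beats the cheaper neighbor $(0,1)$ in both channels and makes it invisible. We call such a neighbor a *guard*.

Sum channels are blinded differently. The costs $\{0,3,3\}$ and $\{1,1,4\}$ have the same count, sum and sum of squares. Costlier neighbors have *compensated* for a change in the cheapest one.

**Proposition 2.3.** Suppose $f(\sum_u\psi(x_u,w_u),\min_u\phi(x_u,w_u))=\min_u(x_u+w_u)$ for all lists of at most $3P+Q+2$ neighbors. Then for every $(x,w)$ there is a channel $i$ with $\phi_i(x,w)<\phi_i(x',w')$ whenever $x+w<x'+w'$.

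*Proof sketch.* Otherwise every min channel has a guard. A dimension count supplies compensators for a dense set of pairs, and a limit from above handles the rest. The full proof is Lemma B.1(b) with $K=L=1$. ∎

### 2.3 Main Results

Cut a walk after $k\ge1$ edges into a *prefix* $\xi=(x,a_1,\dots,a_k)$ and a *suffix* $y=(a_{k+1},\dots,a_K)$. Write its cost as $c(\xi,y)$.

**Definition 2.4.** Prefixes $\xi_1,\dots,\xi_r$ of the same length are *independent*, with suffixes $y_1,\dots,y_r$, if $c(\xi_j,y_j)<c(\xi_i,y_j)$ for all $i\ne j$.

Independent prefixes solve different subproblems, since each is strictly best for some continuation. A single prefix is always independent.

A *spider* is a tree formed by joining paths at a common *hub*. Its *legs* have $k$ edges and are described by prefixes, with $x$ the input at the free end. Its *handles* have $K-k$ edges and are described by suffixes. All other nodes receive a large input $\beta$. The *history* before layer $\ell$ is the list of hub states $h^{(0)},\dots,h^{(\ell-1)}$. Given the history, the message that a leg sends to the hub in layer $\ell$ is a continuous function of its prefix.

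**Definition 2.5.** A min channel of layer $\ell$ *relaxes* a set $U$ of prefixes for the suffix $y$ if there are a history before layer $\ell$ and a strictly increasing function $\gamma$ such that, for every $\xi\in U$:

1. given this history, the leg $\xi$ sends the message $\gamma(c(\xi,y))$ in the channel;
2. in some spider with this history, $\xi$ is a best leg for $y$ and attains the minimum in the channel.

**Theorem 2.6.** Let $c$ be any cost. Let $\xi_1,\dots,\xi_r$ be independent with suffixes $y_1,\dots,y_r$, and let $N_j$ be any neighborhood of $\xi_j$. Suppose a network is exact on all trees with at most $1+rK(1+Q+LP)$ nodes. Then it has $r$ distinct min channels, the $j$th of which relaxes a nonempty open subset of $N_j$ for $y_j$. In particular, $Q\ge r$.

For shortest paths, the theorem applies at every step $k\le K$ and near every choice of weights. The message is then an increasing function of $x+w_1+\dots+w_k$ alone, and the hub receives that function of its BF distance $d^{(k)}$.

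*Proof sketch.* We build a family of spiders layer by layer, keeping some cheap legs free to move while the history stays fixed.

1. **Guards.** A min channel that does not order a class of legs by cost is blinded to that class by one costlier leg.
2. **Compensators.** Further costlier legs hold constant all sum channels seen so far. This freezes the compensators of earlier layers, so later layers learn nothing from them.
3. **Counting.** Each remaining min channel relaxes one class, and freezing that class makes the channel constant. If any class stays free to the end, an optimum varies while the output does not.

The full proof is in Appendix C. ∎

The same construction rules out a relative-error guarantee like that of [4] for every network without min or max.

**Corollary 2.7.** Consider shortest paths with weights in $[0,1]$ and a network with $Q=0$. There are $\delta>0$ and trees $G_w$, for $0<w<\delta$, with at most $LP+K+1$ nodes and the following property. At a designated node, the distance is $w$ and the output does not depend on $w$. Hence the network approximates distances within no constant factor.

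Theorem 2.6 also forces a local form of Bellman's principle of optimality on the task.

**Corollary 2.8.** Suppose some network is exact for $c$ on all trees. Then any nonempty open sets of prefixes and suffixes contain nonempty open subsets $X$ and $Y$ such that all suffixes in $Y$ rank the prefixes in $X$ identically.

For two broad classes of costs we obtain a complete, global answer.

**Theorem 2.9.** Let $A$ be a box with nonempty interior. Suppose that either

- $c$ is $C^2$ with $\partial c/\partial x>0$, in which case put $e=2$; or
- $c=x+F(a_1,\dots,a_K)$ with $F$ continuous and piecewise linear, in which case put $e=1$.

Then exactly one of the following holds.

1. $c$ is a Bellman cost, and the network (2) is exact on all graphs.
2. There is $\kappa>0$, depending only on $c$, such that every network has error at least $\kappa/(P+Q+1)^e$ on some tree with at most $1+K(P+Q+1)$ nodes. The node inputs lie in a bounded range depending only on $c$.

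In case 1, a smooth cost needs only $J=1$. A piecewise linear cost is a minimum of ordinary shortest-path costs $x+\sum_k\omega^j_k(a_k)$, with each $\omega_k^j$ piecewise linear.

*Proof sketch.* Either a local test succeeds and yields (1), or we find $r$ independent prefixes with margin of order $r^{-e}$ for every $r$. In the second case, $r$ real numbers must pass through $P+Q$ channels at the hub. See Appendix D. ∎

Finally, we extract the whole program. A *forward network* acts on directed graphs. Here $\mathcal N(v)$ is the set of in-neighbors, an empty aggregate is zero, and messages do not depend on the receiver's state. A *broom* is a spider with one handle, with all edges directed toward the end of that handle and with $\beta=0$.

In a forward network, the message that a leg $\xi$ delivers in min channel $i$ depends on $\xi$ alone. Call it $\Phi_i(\xi)$. The *program of the network* runs as follows on any directed graph.

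- Start with the table $T_0(v)=\{(x_v)\}$ at each node.
- For $k=1,\dots,K$, extend each walk in $T_{k-1}(u)$ along each edge $u\to v$. For each channel $i$, keep in $T_k(v)$ one extension minimizing $\Phi_i$.
- Run the network separately on each walk in $T_K(v)$, viewed as a path, and return the least output.

Each table holds at most $Q$ walks, and the program never evaluates $c$.

**Theorem 2.10.** Suppose a forward network has error at most $\epsilon$ on every broom with at most $n$ legs. Its program has error at most $(2K+1)\epsilon$ in each of the following cases.

- (a) $P=0$ and $n=Q+1$. The bound holds on all graphs.
- (b) $\epsilon=0$ and $n=3P+Q+2$. The program is exact on all graphs.
- (c) $n=\infty$. The bound holds on all graphs whose node inputs exceed a constant depending on the network.

For costs of the form $x+F$, the restriction in (c) is removed by shifting all inputs. The conclusion concerns the program because the network itself may fail on large graphs. For example, a sum channel could count neighbors and spoil the output above some degree. The proof is in Appendix B.

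## 3 Examples

**Solvable and unsolvable costs.** The proof of Theorem 2.9 gives explicit tests. A smooth cost is solvable exactly when, at every cut, $\nabla_{(a_1,\dots,a_k)}c\,/\,\partial_xc$ does not depend on the suffix. A piecewise linear cost is solvable exactly when no convex crease of $F$ involves two different edges. For $K\ge2$ and features in $[0,1]$, they give:

| Cost | Meaning | Exact network? |
|---|---|---|
| $x\prod(1+w_k)$ | compounded cost | yes |
| $x+\sum w_k-\max w_k$ | heaviest edge is free | yes |
| $x+\sum w_k+\max w_k$ | heaviest edge counts twice | no |
| $x+\min(\sum w_k,\sum w_k')$ | better of two criteria | yes |
| $x+\max(\sum w_k,\sum w_k')$ | worse of two criteria | no |
| $x+\sum w_k+\sqrt{1+\sum w_k^2}$ | risk-averse length | no |
| $x+\sum(w_{k+1}-w_k)^2$ | turning penalty | no |

The third problem is solvable in polynomial time, by running BF once for each possible heaviest weight. So the obstruction is not computational hardness.

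**An exponential lower bound.** Give each edge a weight and one of $K$ colors. Let the cost be $x+\sum w_k$, plus $1$ if a color repeats. For each set $S$ of $\lfloor K/2\rfloor$ colors, take a prefix using the colors in $S$ and a suffix using the others, with zero weights and $x=0$. These prefixes are independent. By Theorem 2.6, every network that is exact on all trees has
$$Q\ge\binom K{\lfloor K/2\rfloor},$$
whatever its depth and its number of attention heads. The usual dynamic program over color sets [18] uses at most $2^K+K$ channels. It is therefore optimal among our networks up to a factor $O(\sqrt K)$.

## 4 Discussion

Nerem et al. showed that sparsity leads an aligned network to BF, and hence to extrapolation. Our results reverse the last implication: exact extrapolation requires min or max aggregation and forces the relaxation step. Within the classes of Theorem 2.9, a guarantee whose error vanishes at fixed network size can hold only for Bellman costs. Other tasks need width that grows with the accuracy, or a different computation graph.

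The results have limits.

- Exactness in Theorem 2.6 cannot be replaced by small additive error. A node that has counted its $n$ neighbors can use log-sum-exp at temperature $\epsilon/\log(n+1)$. Our approximate statements are Corollary 2.7 and Theorems 2.9 and 2.10.
- Theorem 2.10 assumes uniform accuracy on brooms. It gives neither a sample bound nor a guarantee for gradient descent.
- We do not treat attention between all pairs of nodes, or recursions that combine two subproblems.

Whether Theorem 2.6 extends to graph transformers is open.

## A Definitions and notation

Open sets of prefixes are taken relative to $\mathbb R\times A^k$, which is locally path-connected. Within an open set, the cost of a prefix can always be raised or lowered slightly by changing $x$.

Since $A^K$ is compact, $c(x,a)\to\infty$ uniformly in $a$ as $x\to\infty$. So for legs from a bounded set, we can fix $\beta$ such that no walk starting at an input $\beta$ is optimal at the end of a handle. The free end of a leg is exactly $K$ edges from the end of a handle. The optimum at the end of handle $y$ is therefore $\min_\xi c(\xi,y)$, taken over the legs $\xi$. Appendices C and D are unaffected if every node also has a loop with a fixed feature, as in [4].

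**Fact A.1.** Fix the history before layer $\ell$. The messages sent to the hub by a leg in layers $1,\dots,\ell$ are continuous functions of its prefix, and those sent by a handle are determined by its suffix. The output at the end of a handle is determined by its suffix and the hub states $h^{(0)},\dots,h^{(L)}$.

This follows by induction on the layer, because each leg and handle meets the rest of the tree only at the hub.

For a map $\Psi$ into $\mathbb R^m$ and a set $W$, let $V(W)$ be the span of the differences $\Psi(\xi)-\Psi(\xi')$ with $\xi,\xi'\in W$.

**Lemma A.2.** Let $W$ be nonempty and path-connected, and let $\Psi:W\to\mathbb R^m$ be continuous. The set of sums of $m$ values of $\Psi$ contains a translate of an open ball of $V(W)$. Consequently, every vector of $V(W)$ is a finite sum of differences $\Psi(\xi)-\Psi(\xi')$.

*Proof.* The case $V(W)=0$ is trivial. Otherwise choose paths $\pi_1,\dots,\pi_b:[0,1]\to W$ such that the vectors $z_i=\Psi(\pi_i(1))-\Psi(\pi_i(0))$ form a basis of $V(W)$. For $n\in\mathbb Z$ and $s\in[0,1]$, put
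$$\Gamma_i(n+s)=nz_i+\Psi(\pi_i(s))-\Psi(\pi_i(0)).$$
Each $\Gamma_i$ is continuous, and $\Gamma_i(t)-tz_i$ is bounded. In the basis $(z_i)$, the map $t\mapsto\sum_i\Gamma_i(t_i)$ has the form $t+E(t)$ with $E$ bounded and continuous. It is onto, because $t\mapsto z-E(t)$ has a fixed point for every $z$ by Brouwer's theorem.

Thus countably many translates of the compact set $\{\sum_i\Gamma_i(s_i):s\in[0,1]^b\}$ cover $V(W)$. By Baire's theorem this set has nonempty interior. Adding $m-b$ fixed summands proves the first claim. The group generated by the differences then contains a neighborhood of zero, so it equals $V(W)$. ∎

## B Warm-up: forward networks contain dynamic programs

Assume the hypotheses of Theorem 2.10 and fix $k$. Let $\Psi(\xi)\in\mathbb R^P$ and $\Phi(\xi)\in\mathbb R^Q$ list the messages delivered by the leg $\xi$ over all layers. For a fixed handle, the output on a broom depends only on $\sum\Psi$ and $\min\Phi$ over its legs.

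Given $\xi$ and $y$, call $\xi'$ *expensive* if $c(\xi',y)>c(\xi,y)+2\epsilon$. Channel $i$ *protects* $\xi$ for $y$ if $\Phi_i(\xi)<\Phi_i(\xi')$ for every expensive $\xi'$.

**Lemma B.1.** In cases (a) and (b), for every prefix and suffix there is a protecting channel. In case (c), this holds for all prefixes with $x>X_0$, where $X_0$ depends only on the network.

*Proof.* Suppose there are multisets $S,T$ of expensive prefixes with
$$\Psi(\xi)+\sum_S\Psi=\sum_T\Psi.\tag{3}$$
If no channel protects $\xi$, choose for each $i$ an expensive $g_i$ with $\Phi_i(g_i)\le\Phi_i(\xi)$. Let $R=S+T+\{g_1,\dots,g_Q\}$, where $+$ is union of multisets. Compare the brooms with legs $\{\xi\}+S+R$ and $T+R$.

Their sums agree by (3). Their sets of legs differ only by $\xi$, so their minima agree because of the $g_i$. Hence the outputs agree, while the optima differ by more than $2\epsilon$. This is a contradiction if both brooms have between $1$ and $n$ legs. It remains to arrange (3).

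**(a)** Take $S=T=\emptyset$. We have $Q\ge1$, since a network with no channels cannot be accurate on one-leg brooms. The two brooms have $Q+1$ and $Q$ legs.

**(b)** Write $\xi=(x,p)$ and fix $p$ and $y$. In any open interval, choose $P+1$ disjoint closed subintervals. By the Borsuk–Ulam theorem, the map $(t_0,\dots,t_P)\mapsto\sum_i\Psi(t_i,p)\in\mathbb R^P$ is not injective on their product. Take two points with the same image and delete the coordinates where they agree.

This leaves two disjoint nonempty sets, each of size at most $P+1$, with equal sums. Let $x^*$ be the least element of their union. Then (3) holds for $(x^*,p)$ with $|S|\le P$ and $1\le|T|\le P+1$. Both brooms have at most $3P+Q+2$ legs. So $(x^*,p)$ is protected for a dense set of values $x^*$.

Choose such values $x_1>x_2>\cdots$ converging to $x$, all protected by the same channel $i$. Protection of $(x_{j+1},p)$ gives $\Phi_i(x_{j+1},p)<\Phi_i(x_j,p)$. By continuity, $\Phi_i(\xi)<\Phi_i(x_j,p)$ for all $j$. Any $\xi'$ costlier than $\xi$ is costlier than some $(x_j,p)$, so $\Phi_i(\xi')>\Phi_i(x_j,p)>\Phi_i(\xi)$.

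**(c)** For a path component $C$ of $A^k$, put $W_X=(X,\infty)\times C$. The spaces $V(W_X)$ decrease as $X$ grows, so they are constant for $X\ge X_0$. There are finitely many choices of $k$ and $C$, so one $X_0$ serves for all.

Given $\xi\in W_{X_0}$ and $y$, choose $X\ge X_0$ so large that all of $W_X$ is expensive, and pick $g\in W_X$. Then $\Psi(\xi)-\Psi(g)\in V(W_X)$. By Lemma A.2 it is a finite sum of differences of values on $W_X$. Rearranging gives (3) with $g\in T$. ∎

*Proof of Theorem 2.10.* We show by induction on $k$ that, for every suffix $y$, the best walk in $T_k(v)$ costs at most $2k\epsilon$ more than the best $k$-edge walk ending at $v$. This is clear for $k=0$.

Suppose the best $k$-edge walk ends with the edge $u\to v$. Apply the induction hypothesis at $u$ with the suffix $(a_{uv},y)$. It gives an extension $\xi$, considered at $v$, that is within $2(k-1)\epsilon$ of the best. Let channel $i$ protect $\xi$ for $y$. The walk $\xi'$ kept for this channel has $\Phi_i(\xi')\le\Phi_i(\xi)$, so it is not expensive. This completes the induction.

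At $k=K$, the network evaluates each walk in the table with error at most $\epsilon$, because a path is a one-leg broom. The total error is at most $(2K+1)\epsilon$. ∎

## C Exact networks of any depth perform relaxations

In a general network, messages depend on the history, so later layers can inspect the legs that were used to mislead earlier ones. We therefore need to hide a whole open set of legs at once.

### C.1 Blinding a channel

In this subsection, $U$ is a nonempty open set of prefixes and $s=c(\cdot,y)$ for a fixed suffix $y$.

**Lemma C.1 (guards).** Let $\phi:U\to\mathbb R$ be continuous and not a strictly increasing function of $s$. Then there are $g\in U$ and a nonempty open $U'\subseteq U$ such that $s(g)>s(\xi)$ and $\phi(g)\le\phi(\xi)$ for all $\xi\in U'$.

*Proof.* There are $g,\xi_0\in U$ with either $s(g)>s(\xi_0)$ and $\phi(g)\le\phi(\xi_0)$, or $s(g)=s(\xi_0)$ and $\phi(g)<\phi(\xi_0)$. Raising the input of $g$ slightly reduces the second case to the first.

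The set $U_0=\{\xi\in U:s(\xi_0)<s(\xi)<s(g)\}$ is open and nonempty. If $\phi\ge\phi(g)$ on $U_0$, take $U'=U_0$. Otherwise some $g'\in U_0$ has $\phi(g')<\phi(\xi_0)$. Use $g'$ as the guard, with $U'=\{\xi\in U:s(\xi)<s(g'),\ \phi(\xi)>\phi(g')\}$, which contains $\xi_0$. ∎

**Lemma C.2 (compensators).** Let $\Psi:U\to\mathbb R^m$ be continuous and let $n\ge1$. There are a nonempty open $U'\subseteq U$ and $\sigma\in\mathbb R^m$ with the following property. Any $n$ points of $U'$ can be supplemented by $m$ points of $U$, each costlier than all of $U'$, so that the $n+m$ values of $\Psi$ sum to $\sigma$. The supplement depends only on the $\Psi$-sum of the $n$ points.

*Proof.* Shrink $U$ to a nonempty open subset minimizing $\dim V(U)$. All its nonempty open subsets then have the same space $V$. Choose $\xi_0\in U$ and $z>s(\xi_0)$ such that $U\cap\{s>z\}$ is nonempty. Let $W$ be a nonempty path-connected open subset of that intersection.

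By Lemma A.2, there are $\sigma_0$ and $\rho>0$ such that every $\sigma_0+v$ with $v\in V$ and $\|v\|<\rho$ is a sum of $m$ values on $W$. Put
$$U'=\{\xi\in U:s(\xi)<z,\ \|\Psi(\xi)-\Psi(\xi_0)\|<\rho/n\},\qquad\sigma=\sigma_0+n\Psi(\xi_0).$$
For $n$ points of $U'$, the vector $\sigma-\sum\Psi$ has the form $\sigma_0+v$ with $v\in V$ and $\|v\|<\rho$. Fix one supplement for each such vector. ∎

### C.2 Fixing the history

*Proof of Theorem 2.6.* Put $s_j=c(\cdot,y_j)$. Shrink the $N_j$ to bounded open neighborhoods such that, under $s_j$, every point of $N_j$ is cheaper than every point of $N_i$ for $i\ne j$. Legs in $N_j$ form *class* $j$. Define
$$m_\ell=p_1+\dots+p_\ell,\qquad n_L=1,\qquad n_{\ell-1}=q_\ell+m_\ell+n_\ell.$$
Then $n_0\le1+Q+LP$. All our spiders have the handles $y_1,\dots,y_r$ and $n_0$ legs of each class. They satisfy the size bound in the theorem.

We prove the following for $\ell=0,\dots,L$.

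**Claim $(*)_\ell$.** There are a set of *live* classes, nonempty open sets $U_j\subseteq N_j$ for the live $j$, and hub states $h^{(0)},\dots,h^{(\ell)}$ with the properties below. Here $\Psi_\ell(\xi)\in\mathbb R^{m_\ell}$ lists the sum messages of a leg $\xi$ in layers $1,\dots,\ell$, given these states.

1. Every choice of $n_\ell$ *free* legs from each live $U_j$ can be completed to a spider with these hub states.
2. The completing legs depend only on the $\Psi_\ell$-sums of the free legs in each class.
3. For live $j$, each completing leg of class $j$ is costlier under $s_j$ than all of $U_j$.
4. The classes that are not live have been assigned distinct min channels in layers $1,\dots,\ell$, as required by the theorem.

For $\ell=0$, all classes are live, $U_j=N_j$, $h^{(0)}=\beta$, and no completing legs are needed.

Assume $(*)_{\ell-1}$. If no class is live, the theorem is proved. Otherwise, by Fact A.1, the history determines continuous min messages $\phi_1,\dots,\phi_{q_\ell}$ in layer $\ell$, and a continuous map $\Psi_\ell$ extending $\Psi_{\ell-1}$. We divide the $n_{\ell-1}$ free legs of each live class into $q_\ell$ guards, $m_\ell$ compensators and $n_\ell$ new free legs.

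**Step 1: guards.** Consider each channel $i$ and live class $j$ in turn. If $\phi_i$ is a strictly increasing function of $s_j$ on the current $U_j$, call the pair $(i,j)$ *ordered*. In that case choose any $g\in U_j$ and let $U'=U_j\cap\{s_j<s_j(g)\}$. Otherwise take $g$ and $U'$ from Lemma C.1. In both cases, fix one leg at $g$ and replace $U_j$ by $U'$.

**Step 2: compensators.** In each live class, apply Lemma C.2 to $\Psi_\ell$ with $n=n_\ell$. Replace $U_j$ by the resulting subset, and use the supplement as compensators.

However the new free legs are chosen, the $n_{\ell-1}$ legs in each live class now have a constant $\Psi_\ell$-sum. In particular, their $\Psi_{\ell-1}$-sum is constant. By property 2, the completion supplied by $(*)_{\ell-1}$ is therefore fixed. The resulting spider has the prescribed history before layer $\ell$, and every sum channel of layer $\ell$ has a constant value at the hub.

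Only the new free legs and their compensators still vary. If $(i,j)$ is not ordered, the guard sends a message in channel $i$ no larger than that of any varying leg of class $j$. If $(i,j)$ is ordered, the compensators send larger messages than the free legs, because they are costlier. So the value of channel $i$ at the hub is
$$\min\Big(C_i,\ \min\{\phi_i(\xi):\xi\text{ is a free leg of a live class }j\text{ with }(i,j)\text{ ordered}\}\Big),$$
where $C_i$ is the least of the fixed messages.

**Step 3: counting.** Consider each channel $i$ in turn. For each live $j$ with $(i,j)$ ordered, choose $\zeta_j\in U_j$ so that $C_i$ and the numbers $\phi_i(\zeta_j)$ are all distinct. This is possible because $\phi_i$ is strictly increasing in $x$ on these sets. Shrink these $U_j$ around the $\zeta_j$ so that the strict inequalities between the numbers persist.

If $C_i$ is the least of them, the channel is constant.

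Otherwise, let $\phi_i(\zeta_j)$ be the least. For any $\xi\in U_j$, set all free legs of class $j$ equal to $\xi$ and choose the other free legs arbitrarily. Then $\xi$ attains the minimum in channel $i$. It is also a best leg for $y_j$, since the remaining legs of its class and all legs of other classes are costlier. The history before layer $\ell$ is the same for all $\xi$. Hence channel $i$ relaxes $U_j$ for $y_j$.

Assign this channel to class $j$, fix the free legs of the class at $\zeta_j$, and remove the class from the live set. All its legs are now fixed, and we absorb their messages into the constants $C_{i'}$. Channel $i$ becomes constant. Channels treated earlier remain constant, since we have only restricted the free legs further.

After Step 3, every aggregate of layer $\ell$ is constant at the hub, and so is $h^{(\ell)}$. The new completion consists of fixed legs and compensators, which gives properties 1 and 2. Property 3 holds for the old completion, the guards and the compensators. Each channel was assigned to at most one class, which gives property 4. This proves $(*)_\ell$.

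Finally, suppose a class $j$ is live in $(*)_L$. As its single free leg $\xi$ ranges over $U_j$, all hub states stay fixed. By Fact A.1, so does the output at the end of handle $y_j$. But the optimum there is $s_j(\xi)$, which is not constant on $U_j$. This contradicts exactness. So no class is live, and property 4 gives the theorem. ∎

### C.3 Consequences

*Proof of Corollary 2.7.* Run the construction with $k=r=1$, a handle of zero-weight edges, and legs $(0,w)$ with $w\in(0,1)$. Only Step 2 is needed, and the construction does not use exactness. We check that the set of free weights can be kept in the form $(0,\delta)$.

Since the dimension is finite, $V((\eta,\delta))=V((0,\delta))$ for some $\eta\in(0,\delta)$. Apply Lemma A.2 to $W=(\eta,\delta)$ to obtain $\sigma_0$ and $\rho$. The map $\Psi$ is continuous at $w=0$. So there is $\delta'\in(0,\eta)$ such that its values on $(0,\delta')$ are pairwise less than $\rho/n$ apart. The conclusion of Lemma C.2 then holds with $U'=(0,\delta')$.

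After layer $L$, one free leg has a weight $w$ ranging over an interval $(0,\delta)$. All other legs are heavier, and the output is constant. The tree has $n_0+K\le LP+K+1$ nodes. ∎

*Proof of Corollary 2.8.* For nonempty open $X$ and $Y$, let $r(X,Y)$ be the largest size of an independent family in $X$ with suffixes in $Y$. By Theorem 2.6, $1\le r(X,Y)\le Q$. Choose $X$ and $Y$ inside the given sets to minimize this number, and call the minimum $r$.

Suppose $r\ge2$, and take independent $\xi_1,\xi_2\in X$ with suffixes $y_1,y_2\in Y$. Their two strict inequalities persist on open neighborhoods $X_1,X_2\subseteq X$ and $Y_1,Y_2\subseteq Y$. By minimality, each pair $(X_j,Y_j)$ has an independent family of size $r$. The union of these families is independent and has size $2r$, a contradiction.

So $r=1$. Suppose $c(\xi,y)<c(\xi',y)$ and $c(\xi,y')\ge c(\xi',y')$ within $X$ and $Y$. Raising the input of $\xi$ slightly would produce an independent pair. Hence all suffixes in $Y$ give the same ranking. ∎

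## D Only Bellman costs are solvable

### D.1 The bottleneck at the hub

**Lemma D.1.** Let $r=P+Q+1$ and $\lambda,\mu\in(0,1]$. Suppose that
$$c(\xi_i,y_j)\ge c(\xi_j,y_j)+\mu\qquad\text{for all distinct }i,j\le r.$$
Suppose also that each $c(\xi_i,y_j)$ has slope in $[\lambda,1/\lambda]$ as a function of $x$, within distance $1$ of the input of $\xi_i$. Then the network has error at least $\lambda^2\mu/2$ on a spider with $r$ legs and $r$ handles.

*Proof.* Put $\eta=\lambda\mu/2$. Shift the input of leg $j$ by $t_j$, where $t\in[-\eta,\eta]^r$. Each cost changes by at most $\mu/2$, so leg $j$ remains optimal for $y_j$.

The $r-1$ aggregates received by the hub are continuous in $t$, and they determine all hub states. By the Borsuk–Ulam theorem, they agree at two opposite points $t$ and $-t$ of the boundary of the cube. By Fact A.1, the outputs at the ends of the handles agree too. Some $j$ has $|t_j|=\eta$, and the two optima for $y_j$ differ by at least $2\lambda\eta$. One of the two errors is therefore at least $\lambda\eta$. ∎

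The two alternatives of Theorem 2.9 are clearly exclusive. It remains to show that either (1) holds, or the hypothesis of Lemma D.1 holds for every $r$ with $\mu$ of order $r^{-e}$. The prefixes below lie in a fixed bounded set, so $\lambda$ and $\beta$ depend only on $c$.

### D.2 Smooth costs

At a cut $k<K$, write $\xi=(x,p)$ and put $\rho(x,p,y)=\nabla_pc/\partial_xc$.

**Case I: at every cut, $\rho$ is independent of $y$.** Fix $a^*\in A$ and define $\varphi_k(x,p)=c(x,p,a^*,\dots,a^*)$. The level set $\varphi_k=z$ is a graph $x=\chi(z,p)$. By the implicit function theorem, $\chi$ is continuously differentiable and increasing in $z$, and $\nabla_p\chi=-\rho$.

For every $y$, the function $c(\chi(z,p),p,y)$ therefore has zero gradient in $p$. It is thus a continuous function of $(z,y)$ alone, increasing in $z$. Taking $y=(a,a^*,\dots,a^*)$ gives
$$\varphi_{k+1}(x,p,a)=g_{k+1}(\varphi_k(x,p),a),$$
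with $g_{k+1}$ continuous and increasing in its first argument. Set $g_1=\varphi_1$. Since $\varphi_K=c$, this is (1) with $J=1$.

**Case II: at some cut, $\rho$ depends on $y$.** At some interior point, one component of $\rho$ has nonzero derivative in one coordinate of $y$. Let $s$ be the displacement from this point in the corresponding coordinate of $p$. Let $u$ be the displacement in that coordinate of $y$, with its sign chosen to make the derivative negative. Hold the other edge coordinates fixed, and write $c(x,s,u)$ and $\rho(x,s,u)$ for the resulting scalar functions.

Solve $x'(s)=-\rho(x(s),s,s)$ through the chosen point. Then
$$\frac{d}{ds}c(x(s),s,u)=\partial_xc\cdot\big(\rho(x(s),s,u)-\rho(x(s),s,s)\big).$$
There are $\delta,\kappa_0\in(0,1)$ such that, for $s,u\in[0,\delta]$, the right side has the sign of $s-u$ and magnitude at least $2\kappa_0|s-u|$. Integrating gives
$$c(x(s),s,u)\ge c(x(u),u,u)+\kappa_0(s-u)^2.$$
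Take the prefixes and suffixes at $s_j=u_j=j\delta/r$. They satisfy Lemma D.1 with $\mu=\kappa_0\delta^2/r^2$.

### D.3 Piecewise linear costs

Subdivide $A^K$ by finitely many hyperplanes so that $F$ is affine on each cell. A *crease* is a common facet of two cells with different affine pieces. Near a relative interior point of a crease, $F$ is either the maximum or the minimum of the two pieces. We call the crease *convex* or *concave* accordingly. It *involves* an edge if the difference of the two pieces depends on that edge's feature.

**Case I: every convex crease involves only one edge.** Cut $A^K$ by the hyperplanes containing the convex creases. The resulting cells are products $B=B_1\times\dots\times B_K$ of polytopes.

Inside $B$, a generic segment meets only concave creases, so $F$ is concave along it. By continuity, $F$ is concave on $B$. Hence on $B$ it equals the minimum of the affine pieces $\alpha$ that occur there.

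Let $M$ be a Lipschitz constant of $F$ in the $\ell_1$ norm. For each such pair $(B,\alpha)$, define
$$F_{B,\alpha}(a)=\alpha(a)+2M\sum_{k=1}^K\operatorname{dist}_1(a_k,B_k).$$
This is a sum of piecewise linear functions of single edges. If $b\in B$ is nearest to $a$, then
$$F_{B,\alpha}(a)\ge\alpha(b)+M\|a-b\|_1\ge F(b)+M\|a-b\|_1\ge F(a).$$
Equality holds when $a\in B$ and $\alpha(a)=F(a)$. Hence $F=\min_{B,\alpha}F_{B,\alpha}$, which gives (1) in the stated form.

**Case II: some convex crease involves two edges.** Choose a cut that separates them. Near a relative interior point $(p_0,y_0)$ of the crease,
$$F(p,y)=\alpha_1(p)+\alpha_2(y)+\big|\nu\cdot(p-p_0)-\nu'\cdot(y-y_0)\big|,$$
where $\alpha_1,\alpha_2$ are affine and $\nu,\nu'$ are nonzero.

For a fixed small $\delta$, choose $p_j,y_j$ in this neighborhood with $\nu\cdot(p_j-p_0)=\nu'\cdot(y_j-y_0)=j\delta/r$. Put $\xi_j=(-\alpha_1(p_j),p_j)$. Then
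$$c(\xi_i,y_j)=\alpha_2(y_j)+\delta|i-j|/r.$$
Lemma D.1 applies with $\lambda=1$ and $\mu=\delta/r$. This completes the proof of Theorem 2.9. ∎
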